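# Diameters of Sections of Convex Bodies by Optimal Sign Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a symmetric convex body in $\mathbb R^N$ has a $k$-codimensional section of diameter 1. We ask how small a section can be cut out by the kernel of an $m\times N$ matrix with entries $\pm1$, when the matrix is chosen to suit the body. Let $Ck\le m<N$, where $C$ is an absolute constant. For ellipsoids, the worst-case diameter has order
$$1+\sqrt{\frac{k\log (N/k)}{m\log\min\{m,\log(N/k)\}}}.$$
For general symmetric bodies it has order $\min\{\sqrt{N/m},\,1+\sqrt{k/\log m}\}$, provided that $m\ge Ck(\log N/\log m)^2$. The lower bound in the latter result needs no such proviso, and it holds for every finite class of $m\times N$ matrices.

## 0 Introduction

Sections of small diameter of a convex body are usually found by random methods, and one good section is known to force most sections of somewhat larger codimension to be good. For the Haar measure on the Grassmann manifold this was established in [LT], [GMT], [V] and [LPT].

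Litvak, Pajor and Tomczak-Jaegermann [LPT] also considered sections with additional structure, such as kernels of *sign matrices*, that is, matrices with entries $\pm1$. They pointed out that for such a class even the existence of one good section requires proof. To discuss this, write $\operatorname{rad}A=\sup_{x\in A}|x|$, and for a symmetric convex body $K\subset\mathbb R^N$ set
$$r_k(K)=\min_{\operatorname{codim}F\le k}\operatorname{rad}(K\cap F),\qquad r_m^{\pm}(K)=\min_{T\in\{-1,1\}^{m\times N}}\operatorname{rad}(K\cap\ker T).$$
Using a random sign matrix, Corollary 2.5 of [LPT] gives
$$r_m^\pm(K)\le C\sqrt{N/m}\;r_k(K) \tag{0.1}$$
for $m\ge Ck\log(eN/m)$. Chaining, as in [MPT], removes the logarithm from this condition.

For random matrices the factor $\sqrt{N/m}$ cannot be avoided. Indeed, if $W$ is the row space of a random sign matrix, then $\mathbb E|P_We_1|^2\le m/N$ by symmetry, so the loss already occurs for an ellipsoid with one long axis. The Gaussian case is studied in detail in [HKNPU] and [GLTV]. However, two well chosen sign vectors have $e_1$ in their span, and so this example says nothing about $r_m^\pm$.

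What, then, is the loss for the best sign matrix? Can a deliberate choice improve (0.1) for all bodies? How many rows are needed for the loss to be bounded? We have not found these questions in the literature. They concern the quantities
$$\Lambda(k,m,N)=\sup_K\frac{r_m^\pm(K)}{r_k(K)},\qquad \Lambda_{\rm ell}(k,m,N)=\sup_{\mathcal E}\frac{r_m^\pm(\mathcal E)}{r_k(\mathcal E)},$$
where $K$ runs over the symmetric convex bodies and $\mathcal E$ over the centered ellipsoids in $\mathbb R^N$.

Section 1 contains the tools for building sign matrices. In Section 2 we treat general bodies. The main result there, Theorem 2.5, includes the following statement.

*If $C_0k(\log N/\log m)^2\le m<N$, then*
$$\Lambda(k,m,N)\asymp\min\left\{\sqrt{\frac Nm},\ 1+\sqrt{\frac{k}{\log m}}\right\}.$$

The hypothesis allows $N$ to be any fixed power of $m$, with $m$ proportional to $k$. Within this range, choosing the matrix gives no gain in the worst case until $N$ reaches about $m+mk/\log m$. After that point the loss stops growing.

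In Section 3 we solve the problem for ellipsoids in all dimensions. Theorem 3.4 reads as follows.

*If $C_0k\le m<N$, then*
$$\Lambda_{\rm ell}(k,m,N)\asymp 1+\sqrt{\frac{k\log (N/k)}{m\log\min\{m,\log(N/k)\}}}.$$

Thus the number of rows needed for a bounded loss on ellipsoids is of order $k\log(N/k)/\log\log(N/k)$. The formula also shows that the first statement needs some restriction on $N$. For general bodies and arbitrary $N$ we determine $\Lambda$ only up to a factor $C\sqrt k$. This is still enough to replace $\sqrt{N/m}$ in (0.1) by $\sqrt{k\log(N/k)}$ whenever $m\ge C_0k$.

We close with notation. The Euclidean norm and ball are $|\cdot|$ and $B_2^N$. The orthogonal projection onto a subspace $V$ is $P_V$, and $P_I$ is the coordinate projection onto $\mathbb R^I$. A *sign vector* has all coordinates equal to $\pm1$. Matrices carry the trace inner product and the Hilbert–Schmidt norm $\|\cdot\|_{HS}$, and $\preceq$ is the order of quadratic forms. The letters $c,C,C_0,C_1$ denote positive absolute constants, with $C_0$ sufficiently large, and $\asymp$ is equivalence up to such constants. Logarithms are natural, and $k\ge1$, $m\ge3$ throughout.

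## 1 Results on spans of sign vectors

Our first lemma says that integer coefficients of polynomial size cost only a constant factor, if the vectors have disjoint supports. The proof uses the disjoint recovery sets provided by a finite plane, a device from coding theory (see [FVY]). The related ability of small sign matrices to encode numbers of very different sizes is known from [H] and [AV].

**Lemma 1.1** *Let $w_1,\dots,w_n\in\mathbb Z^N$ have pairwise disjoint supports and satisfy $\|w_j\|_\infty\le\sqrt n$. Then they all lie in a subspace spanned by at most $16n$ sign vectors.*

**Proof:** Let $d$ be a power of 2 with $\sqrt n<d\le2\sqrt n$. After adding zero vectors, index the $w_j$ by the points of the affine plane over the field with $d$ elements. Every column of the matrix with these rows has the form $\pm ve_x$, where $x$ is a point and $0\le v\le d$ is an integer. If $l_1,\dots,l_v$ are distinct non-vertical lines through $x$, then
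$$ve_x=\sum_{j=1}^v\Big(\mathbf 1_{l_j}-\sum_{y\in l_j\setminus\{x\}}e_y\Big).$$
The sets $l_j\setminus\{x\}$ are disjoint. So this is a combination, with coefficients $0,\pm1$, of a fixed system of $2d^2$ vectors, namely the indicators of points and of non-vertical lines.

Consequently our matrix factors as $AT$, where $T$ has $2d^2$ rows and entries $0,\pm1$. Each row of $T$ is the average of two sign vectors, and $4d^2\le16n$. $\square$

Call a vector *$(n,b)$-simple* if it is a real linear combination of $n$ disjointly supported integer vectors with entries of modulus at most $b$. This property is unaffected by changing the signs of coordinates.

**Lemma 1.2** *Let $n\ge1$ and $b\ge2$ be integers, and let $\Delta\ge1$. Let $\sigma_1,\dots,\sigma_N\in(0,1]$ satisfy $\max\sigma_i\le(b\Delta)^n\min\sigma_i$. Then there is an $(n,b)$-simple vector $\lambda$ with $\sigma_i\le\lambda_i\le\min\{1,2\Delta\sigma_i\}$ for all $i$.*

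**Proof:** Put $\sigma=\max\sigma_i$ and round each $\sigma_i$ up to the set
$$\{\sigma(b\Delta)^{-l}v/b:\ 0\le l<n,\ 1\le v\le b\}.$$
Its largest element is $\sigma$, its smallest is at most $\Delta\min\sigma_i$, and consecutive elements have ratio at most $\max\{2,\Delta\}$. $\square$

Once the moduli of the coordinates are fixed, their signs can be made to correlate with a given subspace. The next construction is a smoothed form of Gaussian rounding (cf. [N]).

**Lemma 1.3** *Let $V\subset\mathbb R^N$ be a subspace and let $\lambda_i\in(0,1]$ satisfy $\lambda_i\ge|P_Ve_i|$. There is a symmetric random vector $X$, whose $i$-th coordinate has modulus $\lambda_i$, such that for all $x\in\mathbb R^N$*
$$\mathbb E\,e^{\langle X,x\rangle}\le e^{|x|^2},\qquad e^{-1}|P_Vx|^2\le\mathbb E\langle X,x\rangle^2\le2|x|^2 .$$

**Proof:** Put $u_i=P_Ve_i$ and $\kappa_i=\exp\big((|u_i|^2/\lambda_i^2-1)/2\big)\le1$. Let $g$ be a standard Gaussian vector in $\mathbb R^N$. Given $g$, choose the coordinates $\pm\lambda_i$ of $X$ independently, with means $\lambda_i\kappa_i\sin(\langle g,u_i\rangle/\lambda_i)$. Then $X$ is symmetric.

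The function $f(g)=\mathbb E(\langle X,x\rangle\mid g)$ is odd, and
$$\nabla f=P_V\sum_i x_i\kappa_i\cos(\langle g,u_i\rangle/\lambda_i)\,e_i .$$
Hence $|\nabla f|\le|x|$, and Gaussian concentration gives $\mathbb Ee^f\le e^{|x|^2/2}$. Hoeffding's lemma gives $\mathbb E(e^{\langle X,x\rangle-f}\mid g)\le e^{|x|^2/2}$. This proves the exponential estimate, and with it the upper bound for the variance.

Integrating by parts,
$$\mathbb E\,\langle X,x\rangle g=\mathbb E\nabla f=e^{-1/2}P_Vx.$$
Take the inner product with $P_Vx$ and apply the Cauchy–Schwarz inequality to get the lower bound. $\square$

We shall also have to select a few vectors from a large system, without taking too many from any part of it. For this we use a theorem of Kyng, Luh and Song [KLS], which extends the solution of the Kadison–Singer problem in [MSS].

**Theorem 1.4** *Let $\xi_i$ be finitely many independent, finitely valued real random variables, and let $w_i$ be vectors in a Euclidean space. With positive probability,*
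$$\Big\|\sum_i(\xi_i-\mathbb E\xi_i)\,w_i\otimes w_i\Big\|\le4\Big\|\sum_i\operatorname{Var}(\xi_i)\,|w_i|^2\,w_i\otimes w_i\Big\|^{1/2}.$$

**Proposition 1.5** *Let $L\subset\mathbb R^N$ be a subspace and let $q,\ell,\ell'\ge1$. Let $(x_i)$ be a finite system of unit vectors, divided into classes, and let $\mu_i\ge0$. Assume that $\Sigma=\sum\mu_i\,x_i\otimes x_i$ satisfies $\Sigma\preceq \mathrm{Id}$ and $\langle\Sigma x,x\rangle\ge|x|^2/20$ on $L$. Assume also that the numbers*
$$\omega_i=\mu_i\big(q^{-1}+|P_Lx_i|^2\big)$$
*have sum at most $\ell$ over each class, and total sum at most $\ell'$. Then there are integers $n_i\ge0$, with sum at most $C\ell$ over each class and total sum at most $C\ell'$, such that*
$$\sum n_i\langle x_i,x\rangle^2\le C|x|^2\ \text{ on }\mathbb R^N,\qquad\sum n_i\langle x_i,x\rangle^2\ge|x|^2/q\ \text{ on }L .$$

**Proof:** Put $\gamma_i=q^{-1}+|P_Lx_i|^2\in[q^{-1},2]$. Assign orthonormal vectors to the classes, and let $f_i$ be the vector assigned to the class of $i$. In an orthogonal sum of four spaces consider
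$$w_i=\big(x_i,\ \gamma_i^{-1/2}P_Lx_i,\ \ell^{-1/2}f_i,\ (\ell')^{-1/2}\big),\qquad |w_i|^2\le4 .$$
The diagonal blocks of the positive operator $\sum\omega_i\,w_i\otimes w_i$ have norms at most $2,1,1,1$. So the operator has norm at most 5. Its second block is $P_L\Sigma P_L$.

Fix an absolute constant $D$ with $D/20-18\sqrt D\ge1$. Let $\xi_i\in\{\lfloor D\omega_i\rfloor,\lceil D\omega_i\rceil\}$ be independent with mean $D\omega_i$, so that $\operatorname{Var}\xi_i\le D\omega_i$. Theorem 1.4 provides values $n_i$ with
$$\Big\|\sum(n_i-D\omega_i)\,w_i\otimes w_i\Big\|\le4\sqrt{20D}\le18\sqrt D .$$
The first, third and fourth blocks give the three upper bounds. The second gives $\sum n_i\gamma_i^{-1}\langle x_i,x\rangle^2\ge|x|^2$ on $L$, and $\gamma_i^{-1}\le q$. $\square$

## 2 Diameters of sections of general bodies

We first show that a body with a small $k$-codimensional section lies near a subspace of moderate dimension. The Kadec–Snobar theorem gives dimension $k$ and distance $(1+\sqrt k)\,r_k(K)$. By allowing a larger dimension we gain a logarithm. The packing argument is adapted from the lower estimates for Gelfand widths of $\ell_p$-balls in [FPRU].

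**Lemma 2.1** *Let $K\subset\mathbb R^N$ be a symmetric convex body and let $M$ be an integer with $e^{10}k\le M\le N$. There is an $M$-dimensional subspace $V$ such that $K\subset V+\rho B_2^N$, where*
$$\rho\le C\left(1+\sqrt{\frac k{\log(M/k)}}\right)r_k(K).$$

**Proof:** Choose $x_1,\dots,x_M\in K$ spanning a parallelepiped of maximal volume. Let $V$ be their span and put $\rho=\max_{x\in K}\operatorname{dist}(x,V)$. We may assume $\rho>0$. By maximality, each $x_j$ is at distance at least $\rho$ from the span of the others. Thus the biorthogonal vectors $y_j\in V$ satisfy $|y_j|\le1/\rho$.

Put $s=\lceil10k/\log(M/k)\rceil\le k$ and $d=\lfloor M/s\rfloor\ge M/(2k)$. Fix $s$ disjoint blocks of $d$ indices, and consider the $d^s$ sets consisting of one index from each block. Each of them shares more than $s/2$ indices with at most $2^sd^{s/2}$ of these sets. A greedy choice therefore gives a family $\mathcal S$ with pairwise intersections of size at most $s/2$ and
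$$\log|\mathcal S|\ge\frac s2\log\frac d4\ge\frac s4\log\frac Mk>k\log9 .$$

For each $S\in\mathcal S$ choose signs $\varepsilon_j^S$ so that $y_S=\sum_{j\in S}\varepsilon_j^Sy_j$ has norm at most $\sqrt s/\rho$. Put
$$z_S=\frac1s\sum_{j\in S}\varepsilon_j^Sx_j,\qquad D=\operatorname{conv}\{\pm z_S:S\in\mathcal S\}\subset K.$$
Then $\langle z_S,y_S\rangle=1$, and $|\langle z_{S'},y_S\rangle|\le1/2$ for $S'\ne S$.

Let $F$ realize $r_k(K)$. The image of $D$ in $\mathbb R^N/F$ has dimension at most $k$. Since $|\mathcal S|>9^k$, comparison of volumes gives $S\ne S'$ and $w\in\frac14D$ such that $z=z_S-z_{S'}-w\in F$. As $z\in\frac94K$,
$$\tfrac14\le\langle z,y_S\rangle\le\tfrac94\,r_k(K)\sqrt s/\rho .$$
Thus $\rho\le9\sqrt s\,r_k(K)$. $\square$

The next lemma combines chaining with the covering estimate of [LPT, Corollary 1.6]. We include a short proof of the form of that estimate which we need.

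**Lemma 2.2** *Let $r_k(K)\le1$ and $R\ge1$, and put $K_R=K\cap RB_2^N$. If a random vector $Y$ satisfies $\mathbb Ee^{\langle Y,x\rangle}\le e^{|x|^2}$ for all $x$, then*
$$\mathbb E\sup_{x\in K_R}\langle Y,x\rangle\le CR\sqrt k+8\,\mathbb E|Y| .$$

**Proof:** Let $F$ realize $r_k(K)$ and let $0<\delta\le1$. By comparing volumes in $\mathbb R^N/F$, we find a set $\mathcal N\subset K_R$ with at most $(3/\delta)^k$ points such that $K_R\subset\mathcal N+\delta K_R+F$. In such a decomposition the summand from $F$ belongs to $3K$. Hence $\mathcal N$ is a $(3+\delta R)$-net of $K_R$ in the Euclidean norm.

Take $\delta=2^{-j}$ for $0\le j\le j_0=\lfloor\log_2R\rfloor$. Let $\pi_jx$ be a nearest point to $x$ in the corresponding net, so that $|x-\pi_jx|\le4\cdot2^{-j}R$, and put $\pi_{-1}x=0$. The difference $\pi_jx-\pi_{j-1}x$ takes at most $(3\cdot2^j)^{2k}$ values, each of norm at most $12\cdot2^{-j}R$. Its contribution to the expected supremum is at most $C2^{-j}R\sqrt{k(j+1)}$. Sum over $j$ and use $|x-\pi_{j_0}x|\le8$. $\square$

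**Proposition 2.3** *Let $K$ be a symmetric convex body with $r_k(K)\le1$ and $K\subset V+\rho B_2^N$. Let $\lambda$ be as in Lemma 1.3 and let $s\ge Ck$ be an integer. There are vectors $X_1,\dots,X_s$, each obtained from $\lambda$ by changing signs of coordinates, such that*
$$\operatorname{rad}\big(K\cap\{X_1,\dots,X_s\}^\perp\big)\le C\big(1+\rho+|\lambda|/\sqrt s\big).$$

**Proof:** Let $R\ge\max\{1,2\rho\}$ and $A=\{x\in K:|x|=R\}$. We may assume that $A$ is non-empty. Let $X_j$ be independent copies of the vector $X$ from Lemma 1.3.

For $x\in A$ we have $|P_Vx|\ge R/2$. So $Z=\langle X,x\rangle$ satisfies $\mathbb EZ^2\ge cR^2$ and $\mathbb EZ^4\le CR^4$, and Hölder's inequality gives $\mathbb E|Z|\ge cR$.

Put $Y=s^{-1/2}\sum\varepsilon_jX_j$, where the $\varepsilon_j$ are independent random signs. Then $Y$ satisfies the hypothesis of Lemma 2.2, and $\mathbb E|Y|\le|\lambda|$. By symmetrization and the contraction principle [LeT],
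$$\mathbb E\inf_{x\in A}\sum_{j=1}^s|\langle X_j,x\rangle|\ \ge\ cRs-2\sqrt s\,\mathbb E\sup_{x\in A}\langle Y,x\rangle\ \ge\ cRs-C\sqrt s\,\big(R\sqrt k+|\lambda|\big).$$
The right-hand side is positive if $s/k$ and $R\sqrt s/|\lambda|$ exceed a suitable constant. Then, for some realization, $\{X_1,\dots,X_s\}^\perp$ misses $A$. By convexity, the corresponding section has radius less than $R$. $\square$

We turn to the lower bound. In the example below, a good section has to make use of directions in which the body is very thin, and no finite family of subspaces is precise enough to do so. The construction exploits the fact that Gelfand numbers are not surjective (see [Pi] for this notion). We need the theorem of Kashin [Ka] and Garnaev–Gluskin [GG] on the unit ball of $\ell_1^n$: for $k<n$,
$$r_k(B_1^n)\le C\sqrt{\log(en/k)/k}. \tag{2.1}$$

**Proposition 2.4** *Let $k\le m<N$, and let $\mathcal F$ be a finite family of subspaces of $\mathbb R^N$ of codimension at most $m$. There is a symmetric convex body $K$ such that, for every $E\in\mathcal F$,*
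$$\operatorname{rad}(K\cap E)\ge c\min\left\{\sqrt{N/m},\ 1+\sqrt{k/\log m}\right\}r_k(K).$$

**Proof:** Define $\rho>0$ by $\rho^2=\min\{N/(4m),\,k/\log m\}$. If $\rho<2$, take $K=B_2^N$. Otherwise put $n=\lceil m\rho^2\rceil$, so that $m<n\le\min\{N/2,2mk\}$.

Choose an $n$-dimensional subspace $H$ with $E+H=\mathbb R^N$ for all $E\in\mathcal F$. Almost every $H$ has this property. Let $f_1,\dots,f_n$ be an orthonormal basis of $H$, put $D=\operatorname{conv}\{\pm\rho f_i\}$, and let $u:H\to H^\perp$ be a linear isometric embedding. For $0<\varepsilon\le1$ define the symmetric convex body
$$K^\varepsilon=\big\{z+w+\varepsilon(uz+v):\ z\in D,\ w\in B_2^N\cap H,\ v\in B_2^N\cap(H+uH)^\perp\big\}.$$

We have $\log(en/k)\le3\log m$. So by (2.1) there is a subspace $F_0$ of codimension at most $k$ in $H$ with $\operatorname{rad}(D\cap F_0)\le C$. For $x\in K^\varepsilon$, the condition $P_{uH}x\in uF_0$ forces $z\in F_0$. Therefore $r_k(K^\varepsilon)\le C$ for every $\varepsilon$.

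Now let $E\in\mathcal F$. Since $E\cap H$ has codimension at most $m$ in $H$, some $f_i$ is within distance $\sqrt{m/n}\le1/\rho$ of it. Thus, with $z=\rho f_i$, there is $w\in B_2^N\cap H$ such that $z+w\in E$. Since $E+H=\mathbb R^N$, there is also $h\in H$ with $uz+h\in E$. None of these vectors depends on $\varepsilon$, so we may choose $\varepsilon$ with $\varepsilon|h|\le1/2$ for all $E\in\mathcal F$ at once. Then
$$z+(w+\varepsilon h)+\varepsilon uz\in E\cap\tfrac32K^\varepsilon,$$
and this vector has norm at least $\rho-3/2\ge\rho/4$. Hence $\operatorname{rad}(K^\varepsilon\cap E)\ge\rho/6$. $\square$

**Theorem 2.5** *Let $C_0k\le m<N$. Then*
$$c\min\left\{\sqrt{N/m},\ 1+\sqrt{k/\log m}\right\}\le\Lambda(k,m,N)\le C\sqrt{N/m}.$$
*If in addition $m\ge C_0k(\log N/\log m)^2$, then*
$$\Lambda(k,m,N)\asymp\min\left\{\sqrt{N/m},\ 1+\sqrt{k/\log m}\right\}.$$

**Proof:** The lower bound is Proposition 2.4, applied to the kernels of all $m\times N$ sign matrices. For the upper bounds, let $r_k(K)=1$. Proposition 2.3 with $V=\mathbb R^N$, $\rho=0$, $\lambda_i=1$ and $s=m$ gives $r_m^\pm(K)\le C\sqrt{N/m}$.

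Assume now the additional condition. Put $t=m/k$ and
$$b=\lfloor t^{1/4}\rfloor,\qquad\Delta=k^{1/8},\qquad s=\Big\lfloor\frac m{16b^2}\Big\rfloor,\qquad M=\min\{N,\lceil e^{10}km^{1/8}\rceil\}.$$
Since $C_0$ is large, we have $s\ge k\sqrt t/32\ge Ck$ and
$$(b\Delta)^{b^2}\ge m^{\sqrt t/16}\ge\sqrt N .$$

There is an $M$-dimensional subspace $V$ with $K\subset V+\rho B_2^N$ and $\rho\le C(1+\sqrt{k/\log m})$. This is trivial if $M=N$ and follows from Lemma 2.1 otherwise. Apply Lemma 1.2 to the numbers $\sigma_i=\max\{|P_Ve_i|,N^{-1/2}\}$, which satisfy $\sum\sigma_i^2\le2M$. We obtain a $(b^2,b)$-simple vector $\lambda$ with $\sigma_i\le\lambda_i\le1$ and
$$\frac{|\lambda|^2}s\le\frac{8\Delta^2M}s\le C\Big(\frac kt\Big)^{3/8}\le C\Big(1+\frac k{\log m}\Big).$$
The last inequality is clear if $t\ge k$. If $t<k$, it follows from $\log m\le2\log k$.

Take the vectors $X_1,\dots,X_s$ from Proposition 2.3. By Lemma 1.1, each of them lies in the span of $16b^2$ sign vectors. So all of them lie in the row space of a single $m\times N$ sign matrix, and $r_m^\pm(K)\le C(1+\sqrt{k/\log m})$. $\square$

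**Remark.** Proposition 2.4 applies equally to the other discrete model of [LPT], namely subspaces of dimension $N-m$ spanned by sign vectors.

## 3 Diameters of sections of ellipsoids

Throughout this section we assume $C_0k\le m<N$ and write
$$t=\frac mk,\qquad\tau=\log\frac Nk,\qquad\nu=\min\{m,\tau\},\qquad Q=1+\frac{\tau}{t\log\nu}.$$
For ellipsoids, our problem amounts to approximating a $k$-dimensional subspace by the span of $m$ sign vectors. We begin with the construction.

**Proposition 3.1** *For every $k$-dimensional subspace $L\subset\mathbb R^N$ there is a subspace $W$, spanned by at most $m$ sign vectors, such that $|P_Wx|\ge cQ^{-1/2}|x|$ for all $x\in L$.*

**Proof:** Let $C_1\ge1$ be ten times the constant in Proposition 1.5. Put
$$p=\lfloor t/(32C_1)\rfloor,\qquad h=\lceil\sqrt\nu/t\rceil,\qquad b=\lfloor\sqrt{ph}\rfloor .$$
Then $p\ge4$, $h\le k$ and $b\ge2$. Since $ph\ge c\sqrt\nu$, we also have $\log b\ge c\log\nu$.

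We first divide the coordinates into groups. Let $\sigma_i=\max\{|P_Le_i|,\sqrt{k/N}\}$, so that $e^{-\tau/2}\le\sigma_i\le1$ and $\sum\sigma_i^2\le2k$. Split the coordinates into at most $1+\tau/(2p\log b)$ sets, on each of which $\sigma_i$ varies by a factor of at most $b^p$. Split each set further into groups $I$ with
$$\sum_{i\in I}\sigma_i^2\le2k/h .$$
As $\sigma_i^2\le k/h$, we can arrange that this sum is at least $k/h$ for all but one of the groups in each set. The total number $q$ of groups then satisfies
$$q\le1+\frac\tau{2p\log b}+2h\le CQ,$$
where we used $\sqrt\nu\le\tau/\log\nu$.

Next we attach a random simple vector to each group $I$. Let $V_I\subset\mathbb R^I$ be spanned by the eigenvectors of $P_IP_LP_I$ with eigenvalues at least $1/(2q)$. Then $|P_{V_I}e_i|^2\le2q\sigma_i^2$ and $\|(P_I-P_{V_I})P_L\|^2\le1/(2q)$. The latter estimate gives
$$\sum_I|P_{V_I}x|^2\ge|x|^2/2\qquad(x\in L). \tag{3.1}$$
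Apply Lemma 1.2 in $\mathbb R^I$, with $\Delta=1$, to the numbers $\min\{1,\sqrt{2q}\,\sigma_i\}$. Then apply Lemma 1.3 to the resulting vector and to $V_I$. We obtain a random vector in $\mathbb R^I$ with finitely many values, all of them $(p,b)$-simple, whose covariance $\Sigma_I$ satisfies
$$e^{-1}P_{V_I}\preceq\Sigma_I\preceq2P_I,\qquad\operatorname{tr}\Sigma_I\le8q\sum_{i\in I}\sigma_i^2 .$$

Write $\Sigma=\frac12\sum_I\Sigma_I$ as $\sum\mu_j\,x_j\otimes x_j$, where the $x_j$ are the normalized values of these random vectors. Divide the $x_j$ into classes according to their group. We have $\Sigma\preceq\mathrm{Id}$, and (3.1) gives $\langle\Sigma x,x\rangle\ge|x|^2/(4e)$ on $L$. The sum of the weights $\omega_j$ over the class of $I$ equals
$$\frac{\operatorname{tr}\Sigma_I}{2q}+\frac{\operatorname{tr}(P_L\Sigma_I)}2\le5\sum_{i\in I}\sigma_i^2 .$$
So Proposition 1.5 applies with $\ell=10k/h$ and $\ell'=10k$. It selects at most $C_1k$ vectors, with at most $C_1k/h$ from each group. If a subspace $W$ contains them, then for $x\in L$
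$$|x|^2/q\le\sum n_j\langle x_j,P_Wx\rangle^2\le C|P_Wx|^2 .$$

It remains to find such a $W$ spanned by at most $m$ sign vectors. List the selected vectors group by group, and deal them cyclically into $d=\lceil C_1k/h\rceil$ packets. Each packet contains at most $h$ vectors, and these come from different groups. Hence it lies in the span of $ph$ disjointly supported integer vectors with entries bounded by $b\le\sqrt{ph}$. By Lemma 1.1, all the packets lie in the span of $16phd\le32C_1pk\le m$ sign vectors. $\square$

For the converse we need to know that a linear image of the discrete cube cannot be large at too many scales simultaneously. Behind the next lemma is the counting argument from coin weighing [ER]: a sum of $n$ sign vectors in $\mathbb R^m$ takes only $(n+1)^m$ values.

**Lemma 3.2** *Let $\mathcal C\subset\mathbb R^k$ be a linear image of $\{-1,1\}^m$, and let $g$ be a standard Gaussian vector in $\mathbb R^k$. For $j\in\mathbb Z$ put*
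$$\varphi_j=\mathbb E\max_{y\in2^j\mathcal C}\big(\langle y,g\rangle-2|y|^2\big).$$
*Then every set $\mathcal J$ of $n$ integers satisfies*
$$\sum_{j\in\mathcal J}\varphi_j\le Cm\log\big(1+\min\{n,m\}\big).$$

**Proof:** We first show that
$$\sum_{j\in\mathcal J}\varphi_j\le m\log(n+1). \tag{3.2}$$
In this part all indices run over $\mathcal J$. Let $g_j$ be independent copies of $g$, and let $z_j\in\mathcal C$ be a measurable function of $g_j$ such that $2^jz_j$ attains the $j$-th maximum. The sum $\zeta=\sum z_j$ belongs to a deterministic set $\mathcal S$ with at most $(n+1)^m$ points. For $a\in\mathcal S$ put
$$y_j(a)=2^j\Big(a-\sum_{l<j}z_l\Big),\qquad M_a=\exp\sum_j\Big(\langle y_j(a),g_j\rangle-\tfrac12|y_j(a)|^2\Big).$$
The vector $y_j(a)$ depends only on the $g_l$ with $l<j$. Integrating in decreasing order of $j$, we get $\mathbb EM_a=1$. By Jensen's inequality,
$$\mathbb E\log M_\zeta\le\log\mathbb E\sum_{a\in\mathcal S}M_a\le m\log(n+1).$$
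On the other hand, $y_j(\zeta)=\sum_{l\ge j}2^{j-l}(2^lz_l)$. Independence gives $\mathbb E\langle y_j(\zeta),g_j\rangle=\mathbb E\langle2^jz_j,g_j\rangle$. Young's convolution inequality gives $\sum|y_j(\zeta)|^2\le4\sum|2^jz_j|^2$. Thus $\mathbb E\log M_\zeta\ge\sum\varphi_j$, which proves (3.2).

To get a bound independent of $n$, let $d$ be the number of integers $j$ for which $2^j\mathcal C$ contains a vector of norm $\alpha\in[1/16,1/8)$. Since $\mathcal C$ is symmetric, each such $j$ has
$$\varphi_j\ge\alpha\sqrt{2/\pi}-2\alpha^2\ge1/32.$$
By (3.2), $d\le32m\log(d+1)$, and so $d\le Cm^2$. In other words, the norms of the non-zero points of $\mathcal C$ occupy at most $Cm^2$ dyadic intervals.

Call $j$ *active* if $2^{-m}\le2^j|z|\le2^m$ for some $z\in\mathcal C$. There are at most $Cm^3$ active integers. By (3.2), those in $\mathcal J$ contribute at most $Cm\log(1+m)$. For $y\neq0$ we have
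$$\mathbb E\big(\langle y,g\rangle-2|y|^2\big)_+\le\min\{|y|,1/|y|\},$$
because $(\gamma-2\alpha)_+\le\min\{\gamma_+,\gamma_+^3/(4\alpha^2)\}$ for $\gamma\in\mathbb R$ and $\alpha>0$. Bound the maximum over $\mathcal C$ by the sum of the positive parts. The inactive integers then contribute at most $|\mathcal C|\cdot4\cdot2^{-m}\le4$. $\square$

**Proposition 3.3** *There is a $k$-dimensional subspace $L\subset\mathbb R^N$ with the following property. For every subspace $W$ spanned by at most $m$ sign vectors, some unit vector $x\in L$ satisfies $|P_Wx|\le CQ^{-1/2}$.*

**Proof:** If $N/m\le t$, then $\tau\le2\log t$, so $Q\le C$ and there is nothing to prove. Otherwise $\log(N/m)\ge\tau/2$. Let $J$ be the largest integer with $22\cdot4^JmJ\le N$. Then $c\tau\le J\le\tau$.

Take disjoint sets of coordinates $I_1,\dots,I_J$ of sizes $n_j=16\cdot4^jmJ$. Their union has $N'\le22\cdot4^JmJ$ elements, and $L$ will be supported there. For $x$ supported on this union, replacing $W$ by its coordinate projection does not decrease $|P_Wx|$. So we may work in $\mathbb R^{N'}$.

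Let $U$ be the $N'\times k$ matrix whose $i$-th row is $g_i/\sqrt{n_j}$ for $i\in I_j$, where the $g_i$ are independent standard Gaussian vectors in $\mathbb R^k$. We shall prove that
$$\mathbb E\max_W\|P_WU\|_{HS}\le C\sqrt{m\log\nu}. \tag{3.3}$$
This maximum equals $\sup\langle SA,U\rangle$, taken over all $N'\times m$ sign matrices $S$ and all real $m\times k$ matrices $A$ with $\|SA\|_{HS}\le1$.

We first reduce to a finite family of matrices $A$. Given $S$, apply Proposition 1.5 to its column space, with $x_i=e_i$, $\mu_i=1$, $q=N'/m$, a single class, and $\ell=\ell'=2m$. This gives a matrix $S_0$ made of at most $Cm$ rows of $S$, possibly repeated, such that
$$|Sv|\le\sqrt{N'/m}\,|S_0v|\le C\sqrt{N'/m}\,|Sv|\qquad(v\in\mathbb R^m).$$
In particular, $\|SA\|_{HS}\le1$ implies $\|S_0A\|_{HS}\le C$.

Put $\eta=\sqrt{m/(N'J)}$. For each of the at most $2^{Cm^2}$ possible matrices $S_0$, take a maximal $\eta$-separated subset of the ball of radius $C$ in the space $\{S_0A\}$, whose dimension is at most $mk$. For each point of this subset, pick one matrix $A$ representing it. The resulting deterministic family $\mathcal A$ satisfies
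$$\log|\mathcal A|\le Cm^2+mk\log(C/\eta)\le Cm^2J .$$
Whenever $\|SA\|_{HS}\le1$, there is $A'\in\mathcal A$ with $\|S(A-A')\|_{HS}\le J^{-1/2}$. Consequently,
$$\max_W\|P_WU\|_{HS}\le\max_{A\in\mathcal A}F_A+J^{-1/2}\|U\|_{HS},\qquad F_A=\max_{S:\ \|SA\|_{HS}\le2}\langle SA,U\rangle . \tag{3.4}$$
Here we discard those $A$ for which no $S$ is admissible. The last term in (3.4) has expectation at most $\sqrt k$.

Fix $A\in\mathcal A$ and put $\theta=\sqrt{m\log\nu}$. If $z_i$ are the rows of an admissible matrix $SA$, then
$$\theta\langle SA,U\rangle-8\theta^2\le\sum_{j=1}^J\frac1{n_j}\sum_{i\in I_j}\big(\langle y_i,g_i\rangle-2|y_i|^2\big),\qquad y_i=\theta\sqrt{n_j}\,z_i .$$
For $i\in I_j$ we have $y_i\in2^j\mathcal C$, where $\mathcal C=4\theta\sqrt{mJ}\,A^*\{-1,1\}^m$ does not depend on $S$. Lemma 3.2 therefore gives
$$\mathbb EF_A\le8\theta+\frac{Cm\log\nu}{\theta}\le C\theta.$$
As a function of $(g_i)$, each $F_A$ has Lipschitz constant at most $2/\sqrt{n_1}\le(mJ)^{-1/2}$. By Gaussian concentration,
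$$\mathbb E\max_{A\in\mathcal A}F_A\le C\theta+\sqrt{\frac{2\log|\mathcal A|}{mJ}}\le C\theta .$$
This proves (3.3).

The block of $U$ with rows in $I_j$ has smallest singular value at least $1/2$, except with probability at most $e^{-n_j/32}$ (see [DS]). These probabilities have sum less than $1/4$. By Markov's inequality, we can thus fix $U$ so that $U^*U\succeq(J/4)\,\mathrm{Id}$ and $\|P_WU\|_{HS}\le C\theta$ for all $W$.

Let $L=U\mathbb R^k$. For each $W$, some column of $P_WU$ has norm at most $C\theta/\sqrt k$, while the same column of $U$ has norm at least $\sqrt J/2$. Normalizing this column gives a unit vector $x\in L$ with
$$|P_Wx|^2\le\min\{1,\ Ct\log\nu/\tau\}\le C/Q .\qquad\square$$

**Theorem 3.4** *Let $C_0k\le m<N$. Then*
$$\Lambda_{\rm ell}(k,m,N)\asymp 1+\sqrt{\frac{k\log (N/k)}{m\log\min\{m,\log(N/k)\}}}.$$

**Proof:** We have to show that $\Lambda_{\rm ell}\asymp\sqrt Q$. If $|P_Wx|\ge\delta|x|$ on $L$, then $\|P_LP_{W^\perp}\|^2\le1-\delta^2$, and hence $\operatorname{dist}(y,L)\ge\delta|y|$ for all $y\in W^\perp$. So Proposition 3.1 shows that
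$$K\subset L+aB_2^N,\quad\dim L=k\qquad\Longrightarrow\qquad r_m^\pm(K)\le Ca\sqrt Q . \tag{3.5}$$
For an ellipsoid $\mathcal E$, the number $r_k(\mathcal E)$ is the length of its $(k+1)$-st longest semi-axis. Thus (3.5) applies with $a=r_k(\mathcal E)$, and the upper bound follows.

For the lower bound take $L$ from Proposition 3.3, and let $\delta=CQ^{-1/2}$ be the bound there. If $\delta>1/2$, it is enough to consider the Euclidean ball. Otherwise let
$$\mathcal E=\{y:\ \delta^2|P_Ly|^2+|P_{L^\perp}y|^2\le1\},$$
so that $r_k(\mathcal E)=1$. Given a sign matrix $T$ with row space $W$, choose a unit vector $x\in L$ with $|P_Wx|\le\delta$. Then $y=x-P_Wx$ lies in $\ker T$ and in $\sqrt2\,\delta\,\mathcal E$, and $|y|\ge1/2$. Hence $\operatorname{rad}(\mathcal E\cap\ker T)\ge c/\delta$. $\square$

**Corollary 3.5** *Let $C_0k\le m<N$ and $\tau=\log(N/k)$.*

*(i) If $m\ge k\tau/\log\tau$, then $\Lambda_{\rm ell}(k,m,N)\le C$. Conversely, if $\Lambda_{\rm ell}(k,m,N)\le a$, then $m\ge ca^{-2}k\tau/\log\tau$.*

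*(ii) We have $c\sqrt Q\le\Lambda(k,m,N)\le C\sqrt{kQ}\le C\sqrt{k\tau}$.*

**Proof:** If $m\ge k\tau/\log\tau$, then $\log\nu\ge\frac12\log\tau$. In all cases $\nu\le\tau$. So (i) follows from Theorem 3.4, as does the lower bound in (ii).

Let $F$ be a subspace of codimension $k$ realizing $r_k(K)$. The Kadec–Snobar theorem (see [Pi]), applied in the dual space, gives a projection onto $F$ whose norm with respect to $K$ is at most $1+\sqrt k$. If $L$ is its kernel, then $K\subset L+(1+\sqrt k)\,r_k(K)B_2^N$. Now use (3.5). $\square$

**Remark.** For fixed $k$ and $m\ge C_0k$, both $\Lambda$ and $\Lambda_{\rm ell}$ therefore grow like $\sqrt{\log N}$, whereas the loss for a random sign matrix grows like $\sqrt N$. When $N$ is beyond the range of Theorem 2.5, we do not know the exact dependence of $\Lambda$ on $k$.
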